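# Policy Learning with Confounding Bias and Self-Censored Proxies: Identification, Minimax Rates and Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider offline policy learning when the logged actions depend on a hidden confounder and the proxies of that confounder are missing not at random. Existing theory treats a single decision and needs the reward to be informative enough to reconstruct the missing proxy. We show that this requirement can be dropped. Under the assumptions used for complete data, causal effects remain identified when the missingness of a proxy depends arbitrarily on its own value and on the action, even though the missingness mechanism need not be identified. We also determine the statistical cost for one decision. With well-conditioned proxies, the minimax suboptimality has order $T^{-1/2}$, and missingness costs exactly one extra factor of the proxy's condition number. With bounded bridge functions alone, it has order $T^{-1/4}$. The first upper bound extends to history-dependent policies in confounded partially observable processes, with polynomial dependence on the horizon.

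## 1 Introduction

Offline policy learning uses records of past decisions to choose future ones. The people who made those decisions often acted on information that was never recorded. A physician, for example, responds to a patient's condition, while the record contains only laboratory values. Proximal causal inference removes the resulting bias with two proxies $Z$ and $W$ of the hidden confounder $U$ (Miao et al., 2018; Deaner, 2018).

The proxies themselves are often missing. Whether a laboratory value is stored can depend on the value, the treatment and the outcome. Dependence on the value itself is called *self-censoring*, and it is a standard obstruction to identification (Mohan and Pearl, 2021). Dependence on the treatment creates a further problem. The method needs $W$ to measure $U$ in the same way under every action, and the recorded proxy no longer does.

Chen et al. (2023) formulated policy learning with both difficulties and proved a $T^{-1/2}$ suboptimality bound for a pessimistic algorithm. They use the reward $Y$ to recover the missing information. For discrete variables, their sufficient condition is that the conditional distribution of $Y$ given $W$ has rank $|\mathcal W|$. With a binary reward, this allows only a binary proxy. Their application to partially observable Markov decision processes (POMDPs) has one step. We therefore ask:

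> *Are the assumptions that suffice for complete data also enough when the proxies are self-censored? If so, what does missingness cost, and does the cost compound over time?*

The assumptions are enough because we do not need the true missingness weights. It suffices to find weights that make the *same* multiplicative error under every action, since a common error is absorbed by the bridge function. An orthogonality argument shows that such weights can be recognized from the logs. We call this step *alignment*.

**First,** we prove nonparametric identification by alignment (Theorem 4.2 and Corollary 4.3). If $W$ has no direct effect on the reward, the missingness of both proxies may also depend on the reward. Four counterexamples mark the limits of the result.

**Second,** we find the minimax rates for one decision. Write $\epsilon_T=\sqrt{C^*\log|\mathcal M|/T}$, where $\mathcal M$ is the model class and $C^*$ is a single-policy coverage coefficient. Let $\alpha$ and $\beta$ measure the strengths of $W$ and $Z$. When recording probabilities are bounded below by a constant, Theorems 6.2, 6.4 and 6.5 give the following matching bounds, each truncated at one.

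| Setting | No missingness | Self-censored proxy |
|---|---|---|
| Well-conditioned proxies | $\epsilon_T/(\alpha\beta)$ | $\epsilon_T/(\alpha^2\beta)$ |
| Bounded bridges, arbitrary confounder | $\epsilon_T$ | $\sqrt{\epsilon_T}$ |

**Finally,** the upper bounds in the first row hold at every horizon $H$, with a factor $H^2$, for fully history-dependent policies. They require neither coverage of histories nor any completely recorded trajectory.

### 1.1 Related Works

**Causal inference and missing data.** Outcome and treatment bridge functions were developed by Miao et al. (2018), Deaner (2018), Kallus et al. (2021) and Cui et al. (2024). Yang et al. (2019) use completeness of the outcome to handle confounders missing not at random, and Chen et al. (2023), the closest work to ours, apply that idea to proxies. Our calibration equation comes from the shadow-variable literature (D'Haultfœuille, 2010; Miao and Tchetgen Tchetgen, 2016), where the shadow variable is usually assumed complete for the missing variable. Here $Z$ is complete only for $U$, so calibration can have many solutions. Li et al. (2023) identify some means without identifying the mechanism, under an additional representer assumption. We instead use the invariance of the proxy across actions.

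**Offline reinforcement learning.** Proximal methods for confounded POMDPs include Tennenholtz et al. (2020), Shi et al. (2022), Bennett and Kallus (2024), Lu et al. (2023) and Hong et al. (2024). These assume complete records. For policies that use the full history, the coverage coefficient of Lu et al. involves histories, and the tabular evaluation bound of Kuang et al. (2025) is exponential in $H$. Zhang and Jiang (2025) obtained polynomial model-based evaluation bounds for such policies without confounding, and we follow them in using a model class. Our algorithm is the pessimistic likelihood method of Uehara and Sun (2022); see Liu et al. (2022) for likelihood confidence sets in POMDPs. Our contribution is the identification argument and its quantitative analysis.

### 1.2 Preliminaries

**Notations.** The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. The Hellinger distance is $D(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. Spaces are standard Borel, the action set $\mathcal A$ is finite, and conditional laws refer to fixed versions. A term multiplied by a missingness indicator is zero when that indicator is zero.

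### 1.3 Roadmap

We give the model in §2 and the algorithm in §3. Identification and estimation are treated in §4 and §5. The rates appear in §6. Policies that read the proxy are studied in §7 and applied to POMDPs in §8. The appendices contain the proofs.

## 2 Problem Formulation

### 2.1 Confounded Decision Process

At step $h\in\{1,\dots,H\}$, the state consists of an observed context $X_h$ and a hidden confounder $U_h$. A proxy is drawn from the state. After an action $A_h$, the environment generates a reward $Y_h\in[0,1]$ and the next state:
$$
W_h\sim O_h(\cdot\mid X_h,U_h),\qquad
(Y_h,X_{h+1},U_{h+1})\sim P_h(\cdot\mid X_h,U_h,W_h,A_h).
$$
The confounder may persist over time. All draws, including those below, use independent randomness. The case $H=1$ is the confounded contextual bandit.

### 2.2 Observational Process

Logged actions follow $A_h\sim\pi_h^{\rm ob}(\cdot\mid X_h,U_h)$. A second proxy $Z_h$ is drawn from a kernel that may depend on $(X_h,U_h,A_h)$ and on all earlier steps. This permits any joint law of $(Z_h,A_h)$ given the state. It also permits $Z_h$ to be a past record.

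**Missingness mechanism.** Define the *stratum* $B_h$ in one of two ways.

- **Type I:** $B_h=A_h$.
- **Type II:** $B_h=(A_h,Y_h)$, in which case we require $Y_h\perp W_h\mid X_h,U_h,A_h$.

The proxy $W_h$ is recorded when $R_h=1$, where
$$
R_h\sim{\rm Bernoulli}\big(r_h(W_h,X_h,B_h)\big),\qquad r_h\ge\rho>0.
$$
The function $r_h$ is unknown. The proxy $Z_h$ may take the value None, which covers missingness depending on its own value and on $(X_h,U_h,A_h)$. With $H=1$, Type I is the proxy missingness model of Chen et al. (2023).

The construction implies
$$
W_h\perp(Z_h,B_h)\mid X_h,U_h,\tag{2.1}
$$
$$
Z_h\perp(W_h,Y_h,R_h,X_{h+1},U_{h+1},W_{h+1},B_{h+1},R_{h+1})\mid X_h,U_h,A_h.\tag{2.2}
$$
The dataset $\mathcal D$ contains $T$ independent logs. Each lists $(X_h,Z_h,A_h,Y_h,R_h)$ for every $h$, together with $W_h$ when $R_h=1$. We use $\mathbb E$ for observational expectations and $\mu_h$ for the observational law at step $h$.

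### 2.3 Interventional Process

A policy in $\Pi_0$ chooses $A_h$ from $(X_1,A_1,Y_1,\dots,X_h)$. Its value is $v^\pi=\mathbb E_\pi\sum_hY_h$. For a comparator $\pi^*$, define
$$
{\rm SubOpt}(\hat\pi)=v^{\pi^*}-v^{\hat\pi},\qquad
C^*=\max_h\mathbb E\left[\left(\frac{d_h^{\pi^*}(X_h,U_h,A_h)}{\mu_h(X_h,U_h,A_h)}\right)^2\right],\tag{2.3}
$$
where $d_h^\pi$ is the law of $(X_h,U_h,A_h)$ under $\pi$. We set $C^*=\infty$ if absolute continuity fails. This coefficient involves only one-step marginals of one policy.

## 3 Pessimistic Algorithm

### 3.1 Challenges in the Offline Setting

**The mechanism is not identified.** Suppose that $H=1$, $|\mathcal W|>|\mathcal U|$, $r<1$, and $W$ has no effect on $Y$. There is a function $c\ne1$, as close to one as we wish, with $\mathbb E[c(W)\mid U]=1$. Replacing $O(w\mid u)$ by $c(w)O(w\mid u)$ and $r$ by $r/c$ leaves the law of the log unchanged. The true inverse probability weights therefore cannot be estimated.

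**Useful trajectories are rare.** The probability of recording every proxy can be $\rho^H$. The logs can also be exponentially unlikely to contain a history typical of $\pi^*$. Our analysis uses two consecutive steps at a time and treats the target policy's history as a parameter.

### 3.2 Algorithm Outline

A *model* specifies the initial law and all kernels in §2.1 and §2.2. The learner has a class $\mathcal M$ of models of a common type, containing the truth.

> **Algorithm 1: Pessimistic likelihood policy learning.**
> **Input:** data $\mathcal D$, model class $\mathcal M$, policy class $\Pi$, threshold $e_{\mathcal D}$.
> 1. Form the confidence set ${\rm CI}_{\mathcal D}$ in (5.1).
> 2. Return $\hat\pi\in\arg\max_{\pi\in\Pi}\inf_{M\in{\rm CI}_{\mathcal D}}v_M^\pi$.

The confidence set need not shrink to one model. We will show that its members nevertheless agree on the value of $\pi^*$.

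## 4 Causal Identification

### 4.1 Alignment of the Weights

In this section $H=1$. We condition on $X=x$ and suppress it. The results are unchanged if $X$ is itself missing with a probability, less than one, that depends only on $X$.

**Assumption 4.1 (Positivity and completeness).** For every stratum $b$, the law of $U$ given $B=b$ is equivalent to the law of $U$. For bounded $f$, the equality $\mathbb E[f(U)\mid Z,B=b]=0$ implies $f(U)=0$ almost surely.

For Type I, these are the usual complete-data conditions. Call a bounded weight $\omega$ *calibrated in $b$* if
$$
\mathbb E[R\,\omega(W)\mid Z,B=b]=1.\tag{4.1}
$$
For bounded $q$, define the observable signed measure
$$
\nu_b[\omega,q](dw)=\mathbb E\big[q(Z)R\,\omega(W)\mathbf 1\{W\in dw\}\mid B=b\big].
$$
Fix a reference stratum $b_0$ and **any** weight $\omega_0\ge1$ calibrated in $b_0$. One exists, because $1/r(\cdot,b_0)$ qualifies. Let $\mathcal L$ be the total variation closure of $\{\nu_{b_0}[\omega_0,q]:q\text{ bounded}\}$. Call $\omega$ *aligned in $b$* if
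$$
\nu_b[\omega,1]\in\mathcal L.\tag{4.2}
$$

**Theorem 4.2 (Alignment).** Suppose that $W\perp(Z,B)\mid U$, that $\mathbb P(R=1\mid U,Z,W,B)=r(W,B)\ge\rho$, and that Assumption 4.1 holds. For every $b$, the system (4.1)–(4.2) has exactly one bounded solution, up to null sets. It is
$$
\omega_b(w)=\frac{c(w)}{r(w,b)},\qquad\text{where } c(w)=\omega_0(w)\,r(w,b_0)
$$
does not depend on $b$.

*Proof.* See §A.1.

**The theorem in matrix form.** Regard $O$ as a $|\mathcal W|\times|\mathcal U|$ matrix. Calibration says that $\omega_br_b-1\in\ker O^\top$, which leaves at least $|\mathcal W|-|\mathcal U|$ free directions in each stratum. The difference between two strata's choices lies in this kernel. Alignment puts a positive diagonal rescaling of the same difference in the range of $O$. The two subspaces are orthogonal, so the difference vanishes. Computing the weights requires one linear program for $\omega_0$ and one linear system for each other stratum.

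### 4.2 Identification of the Treatment Effect

Write ${\rm CATE}(x,a)=\mathbb E[Y\mid X=x,{\rm do}(a)]$ and $\Omega=R\,\omega_B(W)$.

**Corollary 4.3.** Suppose that Assumption 4.1 holds, both as stated and with $A$ in place of $B$. Suppose that a bounded $g^*$ satisfies $\mathbb E[g^*(W)-Y\mid Z,A=a]=0$.

1. The equation
$$
\mathbb E[\Omega\,g(W)-Y\mid Z,A=a]=0\tag{4.3}
$$
has a bounded solution, and every bounded solution satisfies ${\rm CATE}(x,a)=\mathbb E[\Omega\,g(W)]$.
2. In Type II, suppose that $Z$ is further censored by an independent coin, with recording probability $r_Z(Z,A,Y)\ge\rho$. If $W$ also satisfies the completeness condition of Assumption 4.1, then ${\rm CATE}(x,a)$ is still identified.

*Proof.* See §A.2.

Thus the reward may be binary while the proxies and the confounder are continuous. Apart from the lower bound on recording probabilities, no regularity is imposed on the mechanisms.

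**Proposition 4.4 (Limits of identification).** Each of the following relaxations admits two models with binary variables, the same law of the log, and different optimal actions:

1. $r$ may depend on $(W,A,U)$;
2. $r$ may depend on $(W,A,Z)$;
3. $r$ may depend on $(W,A,Y)$ while $W$ affects $Y$;
4. positivity may fail for one logged action.

In case 4, the value of the other action is unidentified although that action satisfies positivity.

*Proof.* See §A.3.

## 5 Estimation

Let $p_M$ be the density of one log with respect to a common dominating measure, and let $\ell_{\mathcal D}(M)$ be the log-likelihood. Let $N$ be the smallest size of a family of nonnegative functions, each of integral at most $1+1/T$, such that every $p_M$ lies below a member of the family. In particular, $N\le|\mathcal M|$. Set
$$
e_{\mathcal D}=1+\log(2N/\delta),\qquad
{\rm CI}_{\mathcal D}=\Big\{M\in\mathcal M:\ell_{\mathcal D}(M)\ge\sup_{\mathcal M}\ell_{\mathcal D}-e_{\mathcal D}\Big\}.\tag{5.1}
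$$

The following bound is standard (Zhang, 2006; Liu et al., 2022).

**Lemma 5.1 (Uncertainty quantification).** With probability at least $1-\delta$, the true model $M$ belongs to ${\rm CI}_{\mathcal D}$, and $D(p_M,p_{M'})\le3\sqrt{e_{\mathcal D}/T}$ for all $M'\in{\rm CI}_{\mathcal D}$.

*Proof.* See §B.1.

## 6 Theoretical Results

We begin with quantitative versions of the usual rank conditions.

**Assumption 6.1 (Well-conditioned proxies).** All spaces are finite. There are $\alpha,\beta\in(0,1]$ such that the following hold in every model of $\mathcal M$, for all $h,x$ and all $\gamma,f\in\mathbb R^{\mathcal U}$.

1. $\big\|\sum_u\gamma(u)O_h(\cdot\mid x,u)\big\|_1\ge\alpha\|\gamma\|_1$.
2. If $S$ is an event $\{X_h=x,B_h=b\}$ or $\{X_h=x,A_h=a\}$ of positive probability, then
$$
\mathbb E\Big[\big|\mathbb E[f(U_h)\mid Z_h,S]\big|\ \Big|\ S\Big]\ge\beta\|f\|_\infty.
$$

Part 1 is the observability condition of Even-Dar et al. (2007). Part 2 implies that every latent value has probability at least $\beta$ in every logged stratum. Proposition 4.4 shows that some such positivity is needed. No condition is placed on context–action pairs that are never logged.

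**Theorem 6.2 (Suboptimality at any horizon).** Under Assumption 6.1, run Algorithm 1 with $\Pi=\Pi_0$. With probability at least $1-\delta$, simultaneously for all $\pi^*\in\Pi_0$,
$$
{\rm SubOpt}(\hat\pi)\lesssim\frac{H^2}{\alpha^2\beta\rho^3}\sqrt{\frac{C^*e_{\mathcal D}}{T}}.
$$
If $r_h\equiv1$ throughout $\mathcal M$, the leading factor improves to $H^2/(\alpha\beta)$.

*Proof.* See §B.2 and §B.3.

For continuous confounders, the conditional expectation operators usually have no bounded inverse. The next assumption allows this.

**Assumption 6.3 (Bounded bridges).** The horizon is one, missingness is of Type I, and the spaces other than $\mathcal A$ are arbitrary. There is $L\ge1$ such that every model of $\mathcal M$ satisfies the following for every $x$.

1. For each $a$, some $g$ with $\|g\|_\infty\le L$ satisfies $\mathbb E[g(W)\mid x,u]=\mathbb E[Y\mid x,u,a]$ for all $u$.
2. Put $\mathcal N_a(f)=\mathbb E\big[|\mathbb E[f(U)\mid Z,x,a]|\mid x,a\big]$. Then $\mathcal N_a(f)\le L\,\mathcal N_b(f)$ for all bounded $f$ and all actions $a,b$ logged at $x$.

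By duality, part 2 says that any bounded reweighting of $U$ through $Z$ under one logged action can be reproduced under another, with a weight at most $L$ times as large.

**Theorem 6.4 (Arbitrary confounders).** Under Assumption 6.3, run Algorithm 1 with $\Pi=\Pi_0$. With probability at least $1-\delta$, simultaneously for all $\pi^*\in\Pi_0$,
$$
{\rm SubOpt}(\hat\pi)\lesssim\frac{L^2}{\rho^2}\left(\frac{C^*e_{\mathcal D}}{T}\right)^{1/4}.
$$
If $r\equiv1$ throughout $\mathcal M$, the bound improves to $L^2\sqrt{C^*e_{\mathcal D}/T}$.

*Proof.* See §B.4.

If the maximum in Algorithm 1 is not attained, a $1/T$-maximizer gives the same bounds. The next theorem shows that both losses caused by missingness are unavoidable.

**Theorem 6.5 (Minimax lower bounds).** Let $d,T\ge1$, $C\ge4$, $0<\alpha\le1/8$ and $0<\beta\le1/16$. Put $\epsilon_T=\sqrt{Cd/T}$. For each row below, there is a class of $2^d$ Type I models with $H=1$ and $r\ge1/3$, whose optimal policies in $\Pi_0$ have $C^*\le C$. Every learner satisfies ${\rm SubOpt}(\hat\pi)\gtrsim\min\{1,\mathfrak r\}$ with probability at least $1/7$ in some model of the class.

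| | Conditions satisfied by the class | $\mathfrak r$ |
|---|---|---|
| (a) | Assumption 6.1 | $\epsilon_T/(\alpha^2\beta)$ |
| (b) | Assumption 6.1 and $r\equiv1$ | $\epsilon_T/(\alpha\beta)$ |
| (c) | Assumption 6.3 with $L=16$ | $\sqrt{\epsilon_T}$ |
| (d) | Assumption 6.3 with $L=16$ and $r\equiv1$ | $\epsilon_T$ |

*Proof.* See Appendix C.

**Why the extra factor appears.** Shifting the confounder by $s$ within one stratum shifts $W$ by about $\alpha s$. Self-censoring can hide this shift. It then leaves a dependence of size $\alpha^2s$ between $R$ and $U$, which the learner sees through $Z$ at size $\alpha^2\beta s$. With bounded bridges, the effect on the value can still be $\alpha s$. Taking $\alpha$ of order $T^{-1/4}$ gives the slower rate.

**Scope of the main theorems.** The upper and lower bounds match for one decision, with $\rho$, $L$ and $\delta<1/7$ fixed. We do not claim that the powers of $H$ or $\rho$ are optimal. Row (c) is consistent with the $T^{-1/2}$ bound of Chen et al. (2023), which assumes additional bridges through the reward. It shows that some additional assumption is needed for that rate.

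## 7 Extended Policy Class

Let $\Pi_1$ contain all policies $\pi_h(a\mid\tau_h,W_h)$, where $\tau_h=(X_1,W_1,A_1,Y_1,\dots,X_h)$ and the proxies are fully observed at deployment. The transformation in §3.1 can change the value of such a policy. We therefore need a further condition, imposed only on the true model.

**Assumption 7.1.** For every $h$, every event $S=\{X_h=x,B_h=b\}$ of positive probability, and every $f$,
$$
\mathbb E\Big[\big|\mathbb E[f(W_h)\mid Z_h,Y_h,S]\big|\ \Big|\ S\Big]\ge\sigma\max_u\sum_w|f(w)|\,O_h(w\mid x,u).
$$

This is a shadow-variable condition for $Z_h$ and $Y_h$ jointly. If $|\mathcal W|=|\mathcal U|$, it follows from Assumption 6.1 with $\sigma=\alpha\beta$, whatever the reward. Indeed, $O_h$ is then invertible, so $\|O_h^\top f\|_\infty\ge\alpha\|f\|_\infty$. Jensen's inequality, (2.1) and part 2 of that assumption give the claim.

For $\pi\in\Pi_1$, put
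$$
\bar\pi_h(a\mid\tau)=\max_w\pi_h(a\mid\tau,w),\qquad
d_h^\pi(x,u,a)=\mathbb E_\pi\big[\mathbf 1\{X_h=x,U_h=u\}\,\bar\pi_h(a\mid\tau_h)\big],
$$
and define $C^*$ by (2.3). This agrees with the earlier definition on $\Pi_0$.

**Theorem 7.2.** Under Assumptions 6.1 and 7.1, run Algorithm 1 with $\Pi=\Pi_1$. With probability at least $1-\delta$, simultaneously for all $\pi^*\in\Pi_1$,
$$
{\rm SubOpt}(\hat\pi)\lesssim\frac{|\mathcal A|H^2}{\alpha\rho^2\min\{\beta,\sigma\}}\sqrt{\frac{C^*e_{\mathcal D}}{T}}.
$$
If $r_h\equiv1$ throughout $\mathcal M$, Assumption 7.1 is unnecessary and the leading factor is $|\mathcal A|H^2/(\alpha\beta)$.

*Proof.* See §B.3.

## 8 Application: Confounded POMDPs

Let the context be constant, let $U_h$ be the hidden state, and let $W_h$ be the observation. Take $Z_h$ to be the previous action and recorded observation, with a pre-observation in $\mathcal W$ serving as $Z_1$. This is the setting of Tennenholtz et al. (2020), with self-censored observations added. Let $\mathcal M$ contain all such tabular models satisfying Assumption 6.1 and $r_h\ge\rho$.

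A model has $m\lesssim H|\mathcal U|^2|\mathcal W||\mathcal A||\mathcal Y|$ table entries. Round each entry up to a multiple of $1/(12HmT)$. A trajectory has at most $6H$ factors, so the resulting upper bound on $p_M$ has mass at most $(1+1/(12HT))^{6H}\le1+1/T$. Hence $\log N\le m\log(1+12HmT)$, and Theorem 7.2 gives the following.

**Corollary 8.1.** If $|\mathcal W|=|\mathcal U|$, then with probability at least $1-\delta$, for every history-dependent comparator,
$$
{\rm SubOpt}(\hat\pi)\lesssim\frac{|\mathcal A|H^2}{\alpha^2\beta\rho^2}\sqrt{\frac{C^*m\log(2HmT/\delta)}{T}},
\qquad
C^*\le\max_h\sum_{u,a}\frac{\mathbb P_{\pi^*}(U_h=u)^2}{\mu_h(u,a)}.
$$
Without missingness, the same bound holds for any $|\mathcal W|\ge|\mathcal U|$, with $\alpha\beta$ in place of $\alpha^2\beta\rho^2$.

## 9 Conclusion

Proximal identification survives self-censoring that depends on the action, because the weights need only be aligned across strata. For one decision, the cost is one condition-number factor with well-conditioned proxies and a square root with bounded bridges alone. In the well-conditioned case, the cost does not compound exponentially over time.

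Our finite-sample guarantees assume a realizable model class and recorded contexts, and they make no claim of computational efficiency. The optimal dependence on $H$ and $\rho$ remains open, as do rates for the doubly censored model of Corollary 4.3(2).

## References

- Bennett, A. and Kallus, N. (2024). Proximal reinforcement learning: Efficient off-policy evaluation in partially observed Markov decision processes. *Operations Research*.
- Chen, S., Wang, Y., Wang, Z. and Yang, Z. (2023). A unified framework of policy learning for contextual bandit with confounding bias and missing observations. arXiv preprint.
- Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *JASA*.
- Deaner, B. (2018). Proxy controls and panel data. arXiv:1810.00283.
- D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*.
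- Even-Dar, E., Kakade, S. and Mansour, Y. (2007). The value of observation for monitoring dynamic systems. *IJCAI*.
- Hong, M., Qi, Z. and Xu, Y. (2024). Model-based reinforcement learning for confounded POMDPs. *ICML*.
- Kallus, N., Mao, X. and Uehara, M. (2021). Causal inference under unmeasured confounding with negative controls: A minimax learning approach. arXiv:2103.14029.
- Kuang, Q., Wang, J., Zhou, F. and Qi, Z. (2025). Breaking the order barrier: Off-policy evaluation for confounded POMDPs. *NeurIPS*.
- Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. *JRSS B*.
- Liu, Q., Chung, A., Szepesvári, C. and Jin, C. (2022). When is partially observable reinforcement learning not scary? *COLT*.
- Lu, M., Min, Y., Wang, Z. and Yang, Z. (2023). Pessimism in the face of confounders: Provably efficient offline reinforcement learning in partially observable Markov decision processes. *ICLR*.
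- Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*.
- Miao, W. and Tchetgen Tchetgen, E. (2016). On varieties of doubly robust estimators under missingness not at random with a shadow variable. *Biometrika*.
- Mohan, K. and Pearl, J. (2021). Graphical models for processing missing data. *JASA*.
- Shi, C., Uehara, M., Huang, J. and Jiang, N. (2022). A minimax learning approach to off-policy evaluation in confounded partially observable Markov decision processes. *ICML*.
- Tennenholtz, G., Mannor, S. and Shalit, U. (2020). Off-policy evaluation in partially observable environments. *AAAI*.
- Uehara, M. and Sun, W. (2022). Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*.
- Yang, S., Wang, L. and Ding, P. (2019). Causal inference with confounders missing not at random. *Biometrika*.
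- Zhang, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*.
- Zhang, Y. and Jiang, N. (2025). Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. *ICLR*.

## Appendix A: Proof of the Identification Results

### A.1 Proof of Theorem 4.2

For any bounded $\omega$, the independence assumptions give
$$
\mathbb E[R\omega(W)\mid Z,b]=\mathbb E\big[\mathbb E[\omega(W)r(W,b)\mid U]\ \big|\ Z,b\big].
$$
By Assumption 4.1, calibration in $b$ is therefore equivalent to
$$
\mathbb E[\omega(W)r(W,b)\mid U]=1.\tag{A.1}
$$
In particular, $\mathbb E[c(W)\mid U]=1$. Also, $c$ is bounded and $c\ge\rho$.

**Existence.** The weight $\omega_b=c/r(\cdot,b)$ satisfies (A.1). The functions $\mathbb E[q(Z)\mid U,b_0]$, with $q$ bounded, are dense in $L^1(\mathbb P_{U\mid b_0})$. Otherwise, the Hahn–Banach theorem would give a nonzero bounded $f$ with $\mathbb E[f(U)\mid Z,b_0]=0$.

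Choose $q_n$ for which these functions converge to $d\mathbb P_{U\mid b}/d\mathbb P_{U\mid b_0}$. Applying the kernel $O$ and multiplying by $c$ are continuous in total variation. Thus
$$
\nu_{b_0}[\omega_0,q_n]\longrightarrow c\,\mathbb P_{W\mid b}=\nu_b[\omega_b,1],
$$
which proves (4.2).

**Uniqueness.** Let $\omega$ be a bounded solution, and put $\Delta=\omega\,r(\cdot,b)-c$. By (A.1), $\mathbb E[\Delta(W)\mid U]=0$. Hence, for every bounded $q$,
$$
\int\frac{\Delta}{c}\,d\nu_{b_0}[\omega_0,q]=\mathbb E[q(Z)\Delta(W)\mid b_0]=0.
$$
Since $\Delta/c$ is bounded, it integrates to zero against every member of $\mathcal L$. By (4.2),
$$
0=\mathbb E\Big[\frac{\Delta}{c}(c+\Delta)\ \Big|\ b\Big]=\mathbb E\Big[\frac{\Delta^2}{c}\ \Big|\ b\Big].
$$
Therefore $\Delta=0$ almost surely. ∎

### A.2 Proof of Corollary 4.3

**Part 1.** Theorem 4.2 gives $\mathbb E[\Omega\mid U,Z,W,A,Y]=c(W)$. Thus (4.3) is equivalent to
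$$
\mathbb E[c(W)g(W)-Y\mid Z,A=a]=0,\tag{A.2}
$$
and $g^*/c$ is a bounded solution. For any bounded solution, (2.1), (2.2) and completeness give $\mathbb E[cg\mid U]=\mathbb E[Y\mid U,A=a]$. Averaging over $U$ yields $\mathbb E[\Omega g(W)]={\rm CATE}(x,a)$.

**Part 2.** Let $\check Z$ and $\check W$ be the recorded proxies, including the value None. They remain complete in every stratum, because conditioning on a proxy being recorded does not change the law of $U$ given its value and $(A,Y)$.

Apply Theorem 4.2 with $\check Z$ in place of $Z$ to obtain $\Omega$. Apply it again, conditionally on $A=a$, with $(Z,\check W,Y)$ in place of $(W,Z,B)$. Its hypotheses hold because $Z\perp(\check W,Y)\mid U,A$ and the coin for $Z$ depends only on $(Z,A,Y)$. This gives an observable weight $\Omega_Z$, vanishing when $Z$ is missing, whose conditional mean given $(U,Z,W,A,Y)$ is a bounded function $c_Z(Z)\ge\rho$.

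The coins are independent, so
$$
\mathbb E[\Omega_Zq(Z)\{\Omega g(W)-Y\}\mid a]=\mathbb E[c_Z(Z)q(Z)\{c(W)g(W)-Y\}\mid a].
$$
The left side is observable. It vanishes for all bounded $q$ exactly when (A.2) holds. Conclude as in part 1. ∎

### A.3 Proof of Proposition 4.4

Let $U,W,Z\in\{-1,1\}$, let $A$ be uniform on $\{0,1\}$, and let $O(w\mid u)=(1+wu/4)/2$.

Given $A=1$, let $U$ be uniform, $\mathbb E[Z\mid U]=U/2$, $Y\sim{\rm Bernoulli}((2+U)/4)$ and $r=1/2$. Given $A=0$, let $\mathbb EU=s$ and $\mathbb E[Z\mid U]=(U-s)/(2(1-s^2))$, and let $Y$ be an independent fair coin. The two actions have values $v^1=1/2+s/8$ and $v^0=1/2$.

In cases 1–3, compare $s=1/4$ with $s=-1/4$. All formulas below concern $A=0$. There $Z$ is uniform, and $\mathbb P(z,w)=(1+sw/4+zw/8)/4$.

**Cases 1 and 2.** Use, respectively,
$$
r(w,u)=\frac{1+w(u-s)/4}{2(1+wu/4)},\qquad
r(w,z)=\frac{1+zw/8}{2(1+sw/4+zw/8)}.
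$$
Both give $\mathbb P(z,w,R=1)=(1+zw/8)/8$.

**Case 3.** Code the reward as $y=2Y-1$, and set
$$
\mathbb P(w,y\mid u)=\tfrac14\Big(1+\frac{wy}2+\frac{sw}4\Big)\Big(1+\frac{y(u-s)}2\Big),\qquad
r(w,y)=\frac{1+wy/2}{2(1+wy/2+sw/4)}.
$$
Summing over $y$ returns $O(w\mid u)$. Moreover,
$$
\mathbb P(z,y)=\frac{1+zy/4}{4},\qquad
\mathbb P(z,w,y,R=1)=\frac{(1+wy/2)(1+zy/4)}{16}.
$$
In this case $v^0=1/2-s/8$.

**Case 4.** Given $A=0$, let $U=s\in\{-1,1\}$, let $Z$ be a fair coin, and take $r(w)=1/(2+sw/2)$. Then $\mathbb P(z,w,R=1)=1/8$.

All recording probabilities lie in $[1/3,1)$. In each case the law of the log is independent of $s$, while the optimal action is determined by the sign of $s$. ∎

## Appendix B: Proof of the Main Results

### B.1 Confidence Sets and the Decomposition with Pessimism

**Proof of Lemma 5.1.** Write $p=p_M$. For each of the $N$ upper functions $\bar p$, with products taken over the dataset,
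$$
\mathbb E\prod\frac{\bar p}{p}\le(1+1/T)^T\le\exp(1),\qquad
\mathbb E\prod\sqrt{\frac{\bar p}{p}}\le\exp\Big(\frac{1-TD^2(\bar p,p)}2\Big).
$$
Apply Markov's inequality to both products and take a union bound. With probability at least $1-\delta$, every $\bar p$ satisfies
$$
\sum\log\frac{\bar p}{p}\le\min\Big\{e_{\mathcal D},\ 1-TD^2(\bar p,p)+2\log\frac{2N}{\delta}\Big\}.
$$
The first bound puts $M$ in the confidence set. If $M'$ is in the set and $\bar p\ge p_{M'}$, the left side is at least $-e_{\mathcal D}$. Hence $TD^2(\bar p,p)\le3e_{\mathcal D}$. Since $D^2(\bar p,p_{M'})\le\|\bar p-p_{M'}\|_1\le1/T$, the triangle inequality completes the proof. ∎

On this event, the definition of $\hat\pi$ gives
$$
{\rm SubOpt}(\hat\pi)\le\sup_{M'\in{\rm CI}_{\mathcal D}}\big(v_M^{\pi^*}-v_{M'}^{\pi^*}\big).\tag{B.1}
$$
It remains to bound a difference of values by $D=D(p_M,p_{M'})$. Primes will denote quantities in $M'$.

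For any two densities at Hellinger distance $D$,
$$
|\mathbb Ef-\mathbb E'f|\le\min\big\{2D\|f\|_\infty,\ 2D(\mathbb Ef^2)^{1/2}+D^2\|f\|_\infty\big\}.\tag{B.2}
$$
Both bounds follow from Cauchy–Schwarz. For the second, use $|p-p'|\le2\sqrt p\,|\sqrt p-\sqrt{p'}|+(\sqrt p-\sqrt{p'})^2$.

For a statistic $S$ of the log, let $D(s)$ be the distance between the two conditional laws of the log given $S=s$. Set $D(s)=2$ when $p'(s)=0$. The triangle inequality gives
$$
\sqrt{p(s)}\,D(s)\le2\big\|\sqrt{p(s,\cdot)}-\sqrt{p'(s,\cdot)}\big\|_2,
$$
and consequently
$$
\mathbb E[D(S)^2]\le4D^2.\tag{B.3}
$$

### B.2 Quantitative Alignment

By the Hahn–Banach theorem, Assumption 6.1 has two consequences in each model.

- For every $F:\mathcal U\to\mathbb R$, there is $g$ with $\sum_wO_h(w\mid x,u)g(w)=F(u)$ and $\|g\|_\infty\le\|F\|_\infty/\alpha$.
- For every event $S$ in part 2 and every $u$, there is $q_{u,S}$ with $\|q_{u,S}\|_\infty\le1/\beta$ and
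$$
\mathbb E[q_{u,S}(Z_h)f(U_h)\mid S]=f(u)\quad\text{for all }f.\tag{B.4}
$$

Fix $h$ and $x$, and suppress them. Write $O_u=O(\cdot\mid u)$ and $\|f\|_*=\max_u(\sum_wf(w)^2O_u(w))^{1/2}$. For a stratum $b$, put
$$
c_b=\frac{r(\cdot,b)}{r'(\cdot,b)}\in[\rho,1/\rho],\qquad D_b=D(x,b).
$$

**Lemma B.1.** For strata $i,j$ of positive probability under $M$,
$$
\|c_j-c_i\|_*\le\frac{19(D_i+D_j)}{\alpha\beta\rho^3}.
$$

*Proof.* Put $\varepsilon=(D_i+D_j)/(\beta\rho)$, $\Delta=c_j-c_i$ and $n=\|\Delta\|_*$. If $\varepsilon>1$, the claim follows from $n\le1/\rho$. Assume $\varepsilon\le1$. Both strata then have positive probability under $M'$.

**Step 1: Calibration.** For $k\in\{i,j\}$, the statistic $q_{u,k}(Z)(R/r'-1)$ has conditional mean zero under $M'$. Under $M$, its conditional mean is $\langle c_k,O_u\rangle-1$. By (B.2), for every $u$,
$$
|\langle c_k,O_u\rangle-1|\le2\varepsilon,\qquad|\langle\Delta,O_u\rangle|\le4\varepsilon.\tag{B.5}
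$$

**Step 2: Comparison of ranges.** Call a vector $e$ *small* if, for all $f$,
$$
|\langle e,f\rangle|\le\min\{2\varepsilon\|f\|_\infty,\ 2\varepsilon\|f\|_*+\varepsilon^2\|f\|_\infty\}.
$$
Fix $u$ attaining the maximum in $n$. Apply (B.2) to $q(Z)Rf(W)/r'$, first with $q=q_{u,j}$ in stratum $j$ and then with $q=q'_{u',i}$ in stratum $i$. By (2.1) and (B.4), this gives
$$
c_jO_u=O'm+e,\qquad O'_{u'}=c_i\,O\gamma_{u'}+e_{u'}.
$$
Here multiplication by $c_i$ or $c_j$ is coordinatewise, the errors are small, and
$$
m(\cdot)=\mathbb E'[q_{u,j}(Z)\mathbf 1\{U=\cdot\}\mid j],\qquad
\gamma_{u'}(\cdot)=\mathbb E[q'_{u',i}(Z)\mathbf 1\{U=\cdot\}\mid i].
$$
Observability in $M'$ and (B.5) give $\alpha\|m\|_1\le\|O'm\|_1\le1+4\varepsilon\le5$.

Substitute the second identity into the first and subtract $c_iO_u$. For some vector $\zeta$, we obtain
$$
\Delta O_u=c_i\,O\zeta+e^*,\tag{B.6}
$$
where $\alpha e^*/6$ is small. Dividing by $c_i$ and using observability in $M$ gives
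$$
\|\zeta\|_1\le\frac{n+12\varepsilon/\alpha}{\alpha\rho}.\tag{B.7}
$$

**Step 3: Orthogonality.** Pair (B.6) with $f=\Delta/c_i$. We have $\|f\|_*\le n/\rho$ and $\|f\|_\infty\le\rho^{-2}$. The left side is at least $\rho n^2$. By (B.5), $|\langle\Delta,O\zeta\rangle|\le4\varepsilon\|\zeta\|_1$. Therefore
$$
\rho n^2\le4\varepsilon\|\zeta\|_1+\frac6\alpha\Big(\frac{2\varepsilon n}{\rho}+\frac{\varepsilon^2}{\rho^2}\Big).
$$
With $t=\varepsilon/(\alpha\rho^2)$, inequality (B.7) now gives $n^2\le16tn+54t^2$. Hence $n\le19t$. ∎

### B.3 Proof of Theorems 6.2 and 7.2

Fix $\pi=\pi^*$ with $C^*<\infty$. Write $c_h=r_h/r'_h$. For Theorem 6.2, put $K=1$ and $\chi_h=1$. For Theorem 7.2, put $K=|\mathcal A|$ and $\chi_h=R_h/r'_h$. In both cases $\sum_a\bar\pi_h(a\mid\tau)\le K$.

**Part I: Bridges in the candidate model.** Starting from $V'_{H+1}=0$, define, for $\tau$ ending in $x$,
$$
F_h(\tau,a,u)=\mathbb E'\big[\pi_h(a\mid\tau,W_h)\{Y_h+V'_{h+1}(\tau^+,U_{h+1})\}\mid x,u,a\big],
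\qquad V'_h=\sum_aF_h,
$$
where $\tau^+=(\tau,W_h,a,Y_h,X_{h+1})$. Expectations given a state are defined through the kernels, so they make sense at every state. Since $0\le F_h\le H\bar\pi_h$, there are functions $g_h$ with
$$
\sum_wO'_h(w\mid x,u)\,g_h(\tau,a,w)=F_h(\tau,a,u),\qquad|g_h|\le H\bar\pi_h(a\mid\tau)/\alpha.
$$
For Theorem 6.2, choose them independently of the proxy entries of $\tau$. Set $\bar g_h=\sum_ag_h$ and $\bar g_{H+1}=0$.

Transfer these functions to the true model by defining
$$
\widetilde V_h(\tau,u)=\mathbb E[c_h\,\bar g_h(\tau,W_h)\mid X_h=x,U_h=u].
$$
Then $|\widetilde V_h|\le KH/(\alpha\rho)$. The statistic $R_1\bar g_1(X_1,W_1)/r'_1$ has mean $v_{M'}^\pi$ under $M'$ and mean $\mathbb E\widetilde V_1$ under $M$. Thus
$$
|v_{M'}^\pi-\mathbb E\widetilde V_1|\le\frac{2KHD}{\alpha\rho}.\tag{B.8}
$$

**Part II: A two-step residual.** Fix a history $\tau$ ending in $x$, and an action $a$ with $\mu_h(x,a)>0$. The history is a parameter and need not agree with the logged past. Define
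$$
G=\frac{R_h}{r'_h}\,g_h(\tau,a,W_h)-\chi_h\,\pi_h(a\mid\tau,W_h)\Big\{Y_h+\frac{R_{h+1}}{r'_{h+1}}\,\bar g_{h+1}(\tau^+,W_{h+1})\Big\}.
$$
This is a function of the log, and $|G|\le3KH\bar\pi_h(a\mid\tau)/(\alpha\rho^2)$.

By construction and (2.2), $\mathbb E'[G\mid Z_h,x,a]=0$. By (2.2) and (B.4), $\mathbb E[G\mid x,u,a]=\mathbb E[q_{u,(x,a)}(Z_h)G\mid x,a]$. Therefore (B.2) gives
$$
|\mathbb E[G\mid x,u,a]|\le\frac{6KH\bar\pi_h(a\mid\tau)}{\alpha\beta\rho^2}\,D_h(x,a).\tag{B.9}
$$
Here $D_h(x,a)$ conditions on $(X_h,A_h)=(x,a)$. If $M'$ gives that event probability zero, (B.9) follows directly from the bound on $|G|$.

Integrating out the missingness indicators and step $h+1$ gives
$$
\begin{aligned}
\mathbb E[G\mid x,u,a]={}&\mathbb E[c_h\,g_h(\tau,a,W_h)\mid x,u,a]\\
&-\mathbb E\big[\bar\chi_h\,\pi_h(a\mid\tau,W_h)\{Y_h+\widetilde V_{h+1}(\tau^+,U_{h+1})\}\mid x,u,a\big],
\end{aligned}\tag{B.10}
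$$
where $\bar\chi_h=1$ for Theorem 6.2 and $\bar\chi_h=c_h$ for Theorem 7.2. This step uses that the logging policy depends only on the current state.

**Part III: Telescoping.** Define
$$
\Lambda_h(x,u,a)=\sum_{b,b'}\mu_h(b\mid x,u,a)\,\mu_h(b'\mid x,u)\sum_wO_h(w\mid x,u)\,|c_h(w,x,b)-c_h(w,x,b')|
$$
and $\Gamma_h(x,u,a)=\mathbb E[|\bar\chi_h-1|\mid x,u,a]$.

By (2.1), removing the conditioning on $A_h=a$ from the first term of (B.10) changes it by at most $H\bar\pi_h\Lambda_h/\alpha$. Replacing $\bar\chi_h$ by one in the second term changes it by at most $2KH\bar\pi_h\Gamma_h/(\alpha\rho)$. Summing over $a$, we find that every $(\tau,u)$ reachable under $\pi$ satisfies
$$
\big|\widetilde V_h(\tau,u)-\mathbb E_\pi[Y_h+\widetilde V_{h+1}\mid\tau,u]\big|\le\sum_a\bar\pi_h(a\mid\tau)\,\eta_h(x,u,a),
$$
where
$$
\eta_h=\frac{6KH}{\alpha\beta\rho^2}D_h(x,a)+\frac H\alpha\Lambda_h+\frac{2KH}{\alpha\rho}\Gamma_h.
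$$
Actions with $\bar\pi_h=0$ contribute nothing, and all other actions in this sum are logged because $C^*<\infty$. Take expectations under $\pi$, sum over $h$, and apply Cauchy–Schwarz:
$$
|\mathbb E\widetilde V_1-v_M^\pi|\le\sum_h\sum_{x,u,a}d_h^\pi\,\eta_h\le\sqrt{C^*}\sum_h\|\eta_h\|_{L^2(\mu_h)}.\tag{B.11}
$$

**Part IV: Bounding the errors.** All norms in this part are in $L^2(\mu_h)$. By (B.3), $\|D_h(X_h,A_h)\|\le2D$.

For Theorem 6.2, $\Gamma_h=0$. Lemma B.1, Jensen's inequality and (B.3) give
$$
\|\Lambda_h\|\le\frac{76D}{\alpha\beta\rho^3}.
$$

For Theorem 7.2, the variable $R_h/r'_h-1$ has mean zero given $(Z_h,Y_h,X_h,B_h)$ under $M'$. Under $M$, it has the same conditional mean as $c_h-1$. Multiply it by the sign of that conditional mean and apply (B.2). Assumption 7.1 then gives
$$
\max_u\sum_wO_h(w\mid x,u)\,|c_h(w,x,b)-1|\le\frac{2D_h(x,b)}{\rho\sigma}.
$$
Hence $\|\Gamma_h\|\le4D/(\rho\sigma)$ and $\|\Lambda_h\|\le8D/(\rho\sigma)$.

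Without missingness, $\Lambda_h=\Gamma_h=0$ and we may take $\rho=1$.

In each case, combine these bounds with (B.8), (B.11) and $C^*\ge1$. Lemma 5.1 and (B.1) give the stated result. ∎

### B.4 Proof of Theorem 6.4

Fix $x$, and let $a,b$ be actions logged at $x$ under $M$. Use $c_a,c_b,D_a,D_b$ as in §B.2, and put $\Delta=c_b-c_a$ and $t=D_a+D_b$. We first show that
$$
\mathbb E[|\Delta(W)|\mid b]\le3L\rho^{-2}\sqrt t.\tag{B.12}
$$
This is immediate if either action has probability zero under $M'$, so assume that neither does.

Put $\varphi_k(u)=\mathbb E[c_k(W)-1\mid u]$. Testing $R/r'-1$ against a sign function of $Z$ gives $\mathcal N_k(\varphi_k)\le2D_k/\rho$. Assumption 6.3 then implies
$$
\mathcal N_k(\varphi_b-\varphi_a)\le2Lt/\rho,\qquad k\in\{a,b\}.\tag{B.13}
$$
In $M'$, we have $|\mathbb E'[f(U)\mid b]|\le L\mathcal N'_a(f)$. The Hahn–Banach theorem supplies $q'$ with $|q'|\le L$ and $\mathbb E'[q'(Z)f(U)\mid a]=\mathbb E'[f(U)\mid b]$ for all bounded $f$. By (2.1), the same identity holds for bounded functions of $W$.

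Apply it to $\Delta/c_a$, which is bounded by $\rho^{-2}$. Insert the factor $R/r'$ on both sides and transfer both expectations to $M$ using (B.2). This yields
$$
\big|\mathbb E[c_b\Delta/c_a\mid b]-\mathbb E[q'(Z)\Delta\mid a]\big|\le2Lt/\rho^3.
$$
By (B.13), $|\mathbb E[q'\Delta\mid a]|\le2L^2t/\rho$ and $|\mathbb E[\Delta\mid b]|\le2Lt/\rho$. Since $c_b\Delta/c_a=\Delta+\Delta^2/c_a$,
$$
\rho\,\mathbb E[\Delta^2\mid b]\le\mathbb E[\Delta^2/c_a\mid b]\le6L^2t/\rho^3.
$$
This proves (B.12).

Now let $g'$ be the outcome bridge for $(x,a)$ in $M'$. We make three comparisons. First, applying (B.2) to $Rg'(W)/r'$ gives
$$
|{\rm CATE}'(x,a)-\mathbb E[c_Ag'\mid x]|\le2LD(x)/\rho.
$$
Second, (B.12) gives
$$
|\mathbb E[(c_A-c_a)g'\mid x]|\le3L^2\rho^{-2}\sum_b\mu(b\mid x)\sqrt{D_a+D_b}.
$$
Third, put $\psi(u)=\mathbb E[c_ag'\mid u]-\mathbb E[Y\mid u,a]$. Under $M'$, the statistic $Rg'(W)/r'-Y$ has mean zero given $(Z,x,a)$. Hence $\mathcal N_a(\psi)\le4LD_a/\rho$, and
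$$
|\mathbb E[c_ag'\mid x]-{\rm CATE}(x,a)|\le\sum_b\mu(b\mid x)\,\mathcal N_b(\psi)\le4L^2D_a/\rho.
$$

By Cauchy–Schwarz and (B.3), $\mathbb E_{\pi^*}D(X,A)\le2\sqrt{C^*}D$. The observational means of $D(X,A)$ and $D(X)$ are at most $2D$. Changing the law of the context changes a value by at most $2D$. Since all these distances are at most two, Jensen's inequality gives
$$
|v_{M'}^{\pi^*}-v_M^{\pi^*}|\lesssim L^2\rho^{-2}\big(\sqrt{C^*}D\big)^{1/2}.
$$
Without missingness, the second comparison has zero error, and the bound is $L^2\sqrt{C^*}D$. Apply Lemma 5.1 and (B.1). ∎

## Appendix C: Proof of the Lower Bounds

### C.1 Common Construction

We use Assouad's method. Let $X$ be uniform on $\{1,\dots,d\}$, let $\mathcal A=\{0,1\}$, and set $\mathbb P(A=1\mid X)=p=2/C\le1/2$. Each context has its own parameter $s\in\{-\varepsilon,\varepsilon\}$, where $\varepsilon\le1/4$. This gives $2^d$ models. The variables $U,W,Z$ take values in $\{-1,1\}$, and we code a binary reward as $y=2Y-1$. Put $\beta_0=4\beta\le1/4$.

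In every stratum below, $U$ has a mean $m$ with $|m|\le5/16$, and
$$
\mathbb E[Z\mid U]=\kappa\,\frac{U-m}{1-m^2},\qquad3\beta\le\kappa\le5/16.\tag{C.1}
$$
Thus $Z$ is uniform. For $f=f_0+f_1(U-m)$, we have $\mathbb E[f\mid Z]=f_0+\kappa f_1Z$, so
$$
\mathbb E\big|\mathbb E[f\mid Z]\big|=\max\{|f_0|,\kappa|f_1|\}\ge\beta\|f\|_\infty.
$$
A binary kernel with $\mathbb E[W\mid U]=\alpha'U$ and $\alpha'\ge\alpha$ satisfies the observability condition. These facts verify Assumption 6.1 for both families below. Also, $\mu(u\mid x)/\mu(u\mid x,a)\le21/11<2$, so every deterministic policy has coverage at most $2/p=C$.

Suppose that changing the sign of $s$ reverses the optimal action at that context, with reward gap $\mathfrak g$. Suppose also that it leaves the log given $A=0$ unchanged and changes the log given $A=1$ by Kullback–Leibler divergence at most $k$.

If $Tpk/d\le1/2$, Pinsker's inequality bounds the total variation distance between neighboring datasets by $1/2$. Under the uniform prior, every learner then chooses the wrong action at each context with probability at least $1/4$. Some model has $\mathbb E\,{\rm SubOpt}\ge\mathfrak g/4$. Since ${\rm SubOpt}\le\mathfrak g$, that model satisfies
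$$
\mathbb P({\rm SubOpt}\ge\mathfrak g/8)\ge1/7.\tag{C.2}
$$

### C.2 Self-Censored Proxies

Take $O(w\mid u)=(1+\alpha wu)/2$, use $\kappa=\beta_0$ under both actions, and fix $\lambda\in(0,1]$.

Given $A=0$, let $m=0$ and $r=1/2$, and let the reward be an independent fair coin. Given $A=1$, let $m=s$ and set
$$
\mathbb P(w,y\mid u)=\frac{1+\alpha wu+\lambda(1+\alpha sw)\,y(u-s)/4}{4},\qquad
r(w)=\frac1{2(1+\alpha sw)}.
$$
These probabilities are positive, their $W$-marginal is $O$, and $1/3\le r\le1$. Action 1 has conditional mean reward $1/2+\lambda(u-s)/8$. Since $\mathbb E[U\mid x]=ps$, its value is $1/2-\lambda(1-p)s/8$. Hence $\mathfrak g\ge\lambda\varepsilon/16$.

Using $\mathbb E[U-s\mid A=1]=0$ and (C.1), the log given $A=1$ is determined by
$$
\mathbb P(z,y)=\frac{1+\beta_0\lambda zy/4}{4},\qquad
\mathbb P(z,w,y,R=1)=\frac1{16}\left[1+\beta_0z\left(\frac{\alpha w-\alpha^2s}{1-\alpha^2s^2}+\frac{\lambda y}4\right)\right].
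$$
Every cell, including those with $R=0$, has probability at least $1/32$. Changing the sign of $s$ changes each cell by $O(\alpha^2\beta\varepsilon)$. Bounding Kullback–Leibler divergence by chi-squared divergence gives $k\lesssim\alpha^4\beta^2\varepsilon^2$.

For row (a), take $\lambda=1$ and $\varepsilon=c_0\min\{1,\epsilon_T/(\alpha^2\beta)\}$, where $c_0$ is a small absolute constant. Then (C.2) applies.

For row (c), take $\beta=1/16$, $\varepsilon=1/4$ and $\lambda=\alpha=c_0\min\{1,\sqrt{\epsilon_T}\}$. The outcome bridges are $1/2$ and $1/2+(w-\alpha s)/8$, both bounded by one. Moreover, $\mathcal N_a(f)\le\|f\|_\infty\le16\,\mathcal N_b(f)$. Thus Assumption 6.3 holds with $L=16$, and (C.2) gives the claim.

### C.3 Complete Records

Let $r\equiv1$, $\theta=1+s$ and $O(w\mid u)=(1+2\alpha wu/\theta)/2$.

Given $A=0$, take $m=\theta/4$ and $\kappa=\beta_0\theta$. Let the reward be an independent coin with mean $1/2+(1-p)/32$. Then
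$$
\mathbb P(z,w\mid A=0)=\frac{1+\alpha w/2+2\alpha\beta_0zw}{4},
$$
which does not depend on $s$.

Given $A=1$, take $m=0$, $\kappa=\beta_0$ and $\mathbb P(w,y\mid u)=(1+2\alpha wu/\theta+yu/4)/4$. Then
$$
\mathbb P(z,w,y\mid A=1)=\frac{1+\beta_0z(2\alpha w/\theta+y/4)}{8},
$$
so $k\lesssim\alpha^2\beta^2\varepsilon^2$. Action 1 has value $1/2+(1-p)\theta/32$, so $\mathfrak g\ge\varepsilon/64$.

Taking $\varepsilon=c_0\min\{1,\epsilon_T/(\alpha\beta)\}$ proves row (b). For row (d), set $\alpha=1/8$ and $\beta=1/16$. The outcome bridges are then bounded by $1/\alpha=8$, and $\mathcal N_a\le16\,\mathcal N_b$ as before. This completes the proof of Theorem 6.5. ∎
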